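\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\lm}{\lambda_{\rm many}}
\newcommand{\lks}{\lambda_{\rm KS}}
\newcommand{\Lin}{\Lambda^{\rm in}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\fG}{\mathfrak G}

\title{An Unconditional Phase Transition for the Stochastic Block Model:\\ Bounded-Depth Circuits with Threshold Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

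\begin{document}
\maketitle

\begin{abstract}
In the Stochastic Block Model with $n$ nodes and $K$ communities, efficient recovery is believed to be possible exactly above a signal level $\lambda_c$. This level is the Kesten--Stigum threshold when $K\le\sqrt n$, and a lower many-communities threshold when $K\ge\sqrt n$. The evidence for hardness is a bound on the mean-square error of low-degree polynomials. It does not apply to the motif-counting algorithms that reach $\lambda_c$, because they compare polynomials with thresholds.

We prove the prediction, without any conjecture, for a class of Boolean circuits that contains these algorithms. When $K$ and the average degree are powers of $n$, the following holds up to a factor $n^{o(1)}$ in the signal.\\
1- Circuits of bounded depth and polynomial size, with up to $c\log n$ weighted threshold gates, can tell whether two nodes share a community above $\lambda_c$, and have vanishing advantage below it. The lower bound covers every polynomial threshold function of constant degree, for which it loses only a polylogarithmic factor.\\
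2- Without threshold gates, the transition lies at the many-communities threshold for every $K$. Above it, a monotone DNF succeeds. Below it, depth $d$ requires size $\exp(n^{\Omega(1/d)})$.\\
In particular, the threshold gates help exactly when there are fewer than $\sqrt n$ communities.
\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) is a standard test case for the gap between what can be inferred from a network and what can be inferred efficiently. Each of $n$ nodes receives an independent uniform label $z_i\in[K]$. Two nodes are then joined with probability $q+\lambda$ if their labels agree, and with probability $q$ otherwise. From the resulting graph $G$, one wants to find out which nodes share a label.

For fixed $K$, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that polynomial time suffices exactly above the Kesten--Stigum (KS) threshold. The algorithmic half of this prediction is a theorem~\cite{BLM,AS}. Chin, Mossel, Sohn and Wein~\cite{CMSW} discovered that the KS threshold can be beaten when $K\gg\sqrt n$. They proposed a replacement, which has the form of the log-density threshold of~\cite{BCCFV}. Carpentier, Giraud and Verzelen~\cite{CGV} reached it at polynomial densities by counting motifs. For $q\ge1/n$, and up to constant or logarithmic factors, the conjectured transition is therefore at
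\begin{equation}\label{eq:thresholds}
\lambda_c=\min(\lks,\lm),\qquad \lks=K\sqrt{q/n},\qquad \lm=q^{1-\log_nK}.
\end{equation}
The minimum is $\lks$ when $K\le\sqrt n$, and $\lm$ when $K\ge\sqrt n$. When $K$ and $nq$ are powers of $n$, exhaustive search succeeds a power of $n$ below $\lambda_c$; see~\cite{ChenXu}.

The case for hardness below $\lambda_c$ rests on low-degree polynomials~\cite{HS,SW,CMSW,CGV}. In particular, \cite{CGV} shows that no polynomial of logarithmic degree estimates $\1\{z_1=z_2\}$ with non-trivial mean-square error. To pass from polynomials to algorithms, one assumes a form of the low-degree conjecture~\cite{DHSS,Li}. Such an assumption is needed even for very simple algorithms. The mean-square error of a polynomial can be driven by rare events, so it does not control the sign of that polynomial. Ruling out thresholding is listed as an open problem in Wein's survey~\cite{Wein}, and there are models where thresholding beats the low-degree prediction~\cite{DKLP}. The algorithm of~\cite{CGV} is itself a majority vote among thresholded polynomials. The known upper and lower bounds thus concern different classes of procedures, which raises two questions.
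\begin{enumerate}\setlength{\itemsep}{0pt}
\item[Q1:] Is there a natural class of Boolean circuits that succeeds above $\lambda_c$ and provably fails below it?
\item[Q2:] Which computational resource distinguishes the regimes $K<\sqrt n$ and $K>\sqrt n$?
\end{enumerate}

Unconditional bounds of this kind are known in other models. Diakonikolas, Kane, Liu and Pittas~\cite{DKLP} rule out polynomial threshold functions (PTFs) for non-Gaussian component analysis. Hsieh et al.~\cite{HKKLMT} rule out tests based on one subgraph count in Gaussian matrix models, and Yu~\cite{Yu} analyses PTFs for detecting noisy random lifts. These works compare a planted distribution with a null distribution. Bounded-depth circuits have been studied for clique problems~\cite{Rossman,ChenFlum}, at statistical thresholds~\cite{GMZ}, and for planted $k$-XOR~\cite{kXOR}. We know of no earlier lower bound against PTFs or circuits for community recovery that reaches either threshold in~\eqref{eq:thresholds}.

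\subsection{Main contributions}

We answer both questions. For this summary, let $K=\lceil n^\chi\rceil$, $q=n^{-\alpha}$ and $\lambda=n^{-\beta}$, with $\chi,\alpha\in(0,1)$ and $\beta>0$ fixed. Then $\lambda_c\asymp n^{-\beta_c}$, where
\[
\beta_c=\max\Big\{\frac{1+\alpha}2-\chi,\ \alpha(1-\chi)\Big\}.
\]
As in~\cite{CMSW,CGV}, the basic task is to decide whether $z_1=z_2$. The \emph{advantage} of a test is the difference between its acceptance probabilities given $z_1=z_2$ and given $z_1\ne z_2$. A \emph{threshold gate} compares a weighted sum of its inputs with a constant. The weights are arbitrary real numbers.

\paragraph{Contribution 1: The transition is at $\lambda_c$ for circuits with threshold gates.}
The next statement summarises Theorem~\ref{thm:thr}, Corollary~\ref{cor:main} and Theorem~\ref{thm:upper}.

\begin{theorem}[Informal]\label{thm:inf1}
Consider circuits of bounded depth and polynomial size, made of AND, OR, NOT and threshold gates.
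\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $\beta<\beta_c$, such a circuit with $O(1)$ threshold gates decides whether $z_1=z_2$ with error at most $n^{-3}$.
\item If $\beta>\beta_c$, every such circuit with at most $c\log n$ threshold gates has advantage at most $n^{-c}$.
\end{enumerate}
Here $c>0$ depends on $\beta-\beta_c$, the depth, and the exponent of the size.
\end{theorem}

The lower bound is the main result. It also holds for an arbitrary function of $n^c$ PTFs of constant degree. This covers every median of polylogarithmically many constant-size motif counts compared with a threshold. For PTFs the bound holds for all $K$ and all $q\in[1/n,1/2]$, as soon as $\lambda$ is a polylogarithmic factor below $\lambda_c$.

\paragraph{Contribution 2: The transition is at $\lm$ for circuits without threshold gates.}
Here the lower bound is exponential; see Theorems~\ref{thm:ac0} and~\ref{thm:upper}.

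\begin{theorem}[Informal]\label{thm:inf2}
If $\beta<\alpha(1-\chi)$, a monotone DNF of constant width decides whether $z_1=z_2$ with error at most $n^{-3}$. If $\beta>\alpha(1-\chi)$, every AND/OR circuit of depth $d$ with constant advantage has size $\exp(n^{\Omega(1/d)})$, and polynomial size requires depth $\Omega(\log n/\log\log n)$.
\end{theorem}

The many-communities threshold thus has a meaning for every $K$. For $K>\sqrt n$, the best exponent is attained by looking for the mere presence of small motifs, and the threshold gates add nothing. For $K<\sqrt n$, reaching the KS threshold requires the ability to count, in the sense that AND/OR circuits of bounded depth need exponential size to do so. This answers Q2.

\paragraph{Open questions.} Two extensions lie beyond our method.

\begin{question}
Does the lower bound of Theorem~\ref{thm:inf1} extend to PTFs of degree $n^c$?
\end{question}

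\begin{question}
At bounded average degree, is there a circuit class for which the transition can be located with a sharp constant?
\end{question}

\subsection{Proof technique, insights, and limitation}

Write $G=X\cup\Lambda$. The \emph{noise} $X$ is an Erd\H os--R\'enyi graph of density $q$, and the \emph{signal} $\Lambda$ consists of additional edges inside communities. We cannot hope to show that a circuit behaves in the same way on $G$ and on $X$, since subgraph counts distinguish them well below $\lambda_c$~\cite{CMSW}. We show instead that the output is almost determined by the noise and by some features of $\Lambda$ that are independent of $(z_1,z_2)$.

\subsubsection{The signal is spread}
Let $q=n^{-\alpha}$. A connected graph with $t$ nodes and $e$ edges lies in $\Lambda$ with probability about $\lambda^eK^{-(t-1)}$. If $e\le(t-1)/\alpha$, this is at most $(\lambda K^{-\alpha})^e$. Moreover,
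\[
\lambda K^{-\alpha}<q\quad\Longleftrightarrow\quad\lambda<\lm .
\]
So below $\lm$, such graphs are less likely to appear in the signal than in the noise.

Denser graphs do occur in $\Lambda$, but they form small clusters. We reveal these clusters and contract them. They are defined by a partition inequality of Tutte--Nash-Williams type, which is the inequality that~\cite{CGV} uses to design optimal motifs. The conditioning is controlled as in the Lov\'asz local lemma~\cite{HSS}.

\subsubsection{AND/OR gates}
Fix the noise, and view each gate as a polynomial in the edges of the signal. Degrees at most add up at a binary gate. Hence, if some gate has a large degree, some gate has an intermediate degree. The latter event is witnessed by one monomial, and a union bound based on Tal's Fourier estimates~\cite{Tal} excludes it. The search for an intermediate gate follows Rossman~\cite{Rossman}. A degree argument over prefixes of gates also appears in~\cite{kXOR}.

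\subsubsection{Threshold gates}
The previous step turns a threshold of circuits into the sign of a polynomial $h$ of constant degree, as random restrictions do in~\cite{GS}. The coefficients of $h$ may live on exponentially many scales, so its moments are of no use. We proceed as follows.

First, resampling a small part of the noise changes $h$ by a small \emph{relative} amount. This is a weak form of the restriction lemma of Kabanets, Kane and Lu~\cite{KKL}. Second, this stability forces the top-degree coefficients of $h$ to split into two parts: monomials that are rarely active, and an array of small $\ell^2$-norm. Third, the signal does not activate the first part, because it is spread. The second part is negligible once it has been corrected by terms of lower degree. We remove both parts and iterate until a constant remains.

The KS condition enters only in the correction. There we centre each connected component separately, an idea taken from~\cite{CGGV,CGV}. Our conditioning destroys the independence used in these works, and we replace it by a symmetry argument.

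\paragraph{Limitation.} Each iteration loses a constant factor in the exponent of the error, which is why threshold gates are handled only at constant degree and polynomial size. Our results therefore do not imply the mean-square bound of~\cite{CGV}, which allows logarithmic degree. They make no claim about general polynomial-time algorithms.

\subsection{Organisation and notation}
Appendix~\ref{sec:lower} states the lower bounds, and Appendix~\ref{sec:upper} proves the upper bounds. Appendix~\ref{sec:blocks} decomposes the signal. Appendix~\ref{sec:assembly} derives the lower bounds from three propositions, which are proved in Appendices~\ref{sec:restr}--\ref{sec:transfer}.

Graphs are identified with their edge sets. A \emph{$p$-random set} contains each element independently with probability $p$. A polynomial of degree at most $D$ is a function $h(S)=\sum_{|F|\le D}a_F\1\{F\subseteq S\}$. We use Bonami's inequality~\cite[Chapter~9]{OD}: a polynomial $g$ of degree at most $k$ in independent uniform bits satisfies $\E g^4\le9^k(\E g^2)^2$. By the Paley--Zygmund inequality, if $g\ne0$, then
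\begin{equation}\label{eq:PZ}
\P\Big[|g|>\tfrac12(\E g^2)^{1/2}\Big]\ge\tfrac12\,9^{-k}.
\end{equation}

\appendix

\section{Circuit lower bounds}\label{sec:lower}

\subsection{Setting}

\paragraph{The model.} Let $n\ge3$, $2\le K\le n$, $1/n\le q\le1/2$ and $0<\lambda\le1-q$. Put $\alpha=\log_n(1/q)\in(0,1]$ and $\lambda'=\lambda/(1-q)\le2\lambda$. Note that
\begin{equation}\label{eq:lm}
\lm=(K/n)^\alpha=qK^\alpha.
\end{equation}
Attach to each pair of nodes an independent coin with success probability $\lambda'$. Let $\Lambda$ be the set of pairs $ij$ with $z_i=z_j$ whose coin succeeds, and let $X$ be an independent $q$-random set of pairs. Then $G=X\cup\Lambda$ follows the SBM.

Write $\P_=$ and $\P_{\ne}$ for the laws given $z_1=z_2$ and given $z_1\neq z_2$. For a function $f$ of the graph, $\Adv(f)$ is the total variation distance between the laws of $f(G)$ under $\P_=$ and $\P_{\ne}$. It bounds the advantage of every test computed from $f(G)$.

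\paragraph{Models of computation.} An \emph{AND/OR circuit} has gates of unbounded fan-in, and takes as inputs the edge indicators and their negations. Its size is its number of wires. A \emph{PTF of degree $D$} is a function $\1\{h(G)\ge0\}$ with $\deg h\le D$. A \emph{$(d,m)$-perceptron} is a function $\1\{\sum_{j\le m}w_jg_j(G)\ge w_0\}$, where the $g_j$ are AND/OR circuits of depth at most $d$ and size at most $m$. All these objects may depend arbitrarily on $n,K,q,\lambda$. No symmetry is assumed.

\subsection{Lower bounds}

\begin{theorem}\label{thm:ac0}
There is a numerical constant $C$ such that, if $f_1,\dots,f_t$ are AND/OR circuits of depth at most $d$ and size at most $m$, with $m\ge n$, then
\[
\Adv(f_1,\dots,f_t)\le t\,(C\log m)^{d+4}\,\frac{\lambda}{\lm}.
\]
\end{theorem}

\begin{theorem}\label{thm:thr}
\begin{enumerate}
\item For every $D\ge1$ there are $c,C>0$ such that, if $f_1,\dots,f_t$ are PTFs of degree $D$, then
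\[
\Adv(f_1,\dots,f_t)\le t\,(C\log n)^C\Big(\frac\lambda{\lambda_c}\Big)^c.
\]
\item For all $d,b\ge1$ and $\delta>0$ there is $c>0$ such that the following holds for $n$ large enough. If $\lambda\le n^{-\delta}\lambda_c$ and $f_1,\dots,f_t$ are $(d,n^b)$-perceptrons, then $\Adv(f_1,\dots,f_t)\le t\,n^{-c}$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:assembly}. They extend to threshold gates in arbitrary positions, and to weak recovery. The \emph{overlap} of $\hat z\in[K]^n$ is ${\rm ov}=\max_\pi n^{-1}|\{i:z_i=\pi(\hat z_i)\}|$, where $\pi$ ranges over the permutations of $[K]$.

\begin{corollary}\label{cor:main}
For all $d,b\ge1$ and $\delta>0$ there is $c>0$ such that the following holds when $n$ is large enough and $\lambda\le n^{-\delta}\lambda_c$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Every circuit of depth $d$ and size $n^b$, made of AND, OR and NOT gates and at most $c\log n$ threshold gates, has advantage at most $n^{-c}$.
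\item If each $\hat z_i$ is an arbitrary function of at most $n^c$ $(d,n^b)$-perceptrons, which may depend on $i$, then $\E({\rm ov}-1/K)^2\le K/n+n^{-c}$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Sort the $s$ threshold gates in topological order. Once the values of the earlier ones are fixed, each of them is a $(d,O(n^b))$-perceptron, after pushing negations to the inputs. The same holds for the output once all $s$ values are fixed. The output is therefore a function of at most $2^{s+1}$ perceptrons, and Theorem~\ref{thm:thr} applies.

2. Let $n_{kl}=|\{i:z_i=k,\ \hat z_i=l\}|$ and $n_l=\sum_kn_{kl}$. Keeping only the terms $k=\pi(l)$ and applying Cauchy--Schwarz gives
\[
\sum_{i,j}\Big(\1\{z_i=z_j\}-\frac1K\Big)\1\{\hat z_i=\hat z_j\}=\sum_{k,l}\Big(n_{kl}-\frac{n_l}K\Big)^2\ge\frac{n^2}K\Big({\rm ov}-\frac1K\Big)^2.
\]
The terms $i=j$ contribute at most $n$. A term $i\ne j$ has expectation at most $1/K$ times the advantage of the test $\1\{\hat z_i=\hat z_j\}$ for the pair $i,j$. Theorem~\ref{thm:thr} bounds this advantage by $n^{-c}$ if $c$ is small enough.
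\end{proof}

\section{Community recovery above the thresholds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $K=\lceil n^\chi\rceil$, $q=n^{-\alpha}$ and $\lambda=n^{-\beta}$, with $\chi,\alpha\in(0,1)$ and $\beta>0$ fixed. For large $n$, the bit $\1\{z_1=z_2\}$ is computed with error at most $n^{-3}$, under both $\P_=$ and $\P_{\ne}$,
\begin{enumerate}\setlength{\itemsep}{0pt}
\item by a monotone DNF of constant width, if $\beta<\alpha(1-\chi)$;
\item by a majority of $O(1)$ PTFs of constant degree, if $\beta<(1+\alpha)/2-\chi$.
\end{enumerate}
\end{theorem}

Applied to all pairs, these tests give the exact partition with probability at least $1-1/n$. The second part is essentially contained in~\cite{CGV}. Both parts use the blow-up motifs of that paper.

\begin{proposition}[{\cite[Section 1.2.3 and Appendix B.3]{CGV}}]\label{prop:motif}
For every rational $r>1$ that is not an integer, there is a connected graph $H$ with two non-adjacent roots, $v$ other nodes and $rv$ edges, which has the following properties.
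\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] Every partition of its nodes into $k+1$ classes, with both roots in one class, cuts at least $rk$ edges.
\item[(ii)] Let $T=\sum_\pi\prod_{e\in H}(\1\{\pi(e)\in G\}-q)$, where $\pi$ ranges over the injections into $[n]$ that send the roots to $1$ and $2$. Suppose that $q\le1/4$, that $q+2\lambda\le1$, and that $n$ and $\varrho=\min\{n\lambda^r/K,\ n\lambda^{2r}/(K^2q^r)\}$ exceed a constant $C_r$. Then $\E_{\ne}T=0$, $\E_=T>0$, and the variance of $T$ under either law is at most $C_r(\E_=T)^2/\varrho$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to find a test with error $O(n^{-c})$ that only reads the pairs other than $\{1,2\}$ inside $U\cup\{1,2\}$, for a set $U$ of size $o(n)$. Indeed, copies of the test on disjoint sets $U$ are independent given $(z_1,z_2)$. The majority of a large constant number of them has error at most $n^{-3}$. Such a majority of monotone DNFs of constant width is again one.

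\smallskip\noindent\underline{Part 1.} The assumption gives $\max\{1,\chi/(\alpha-\beta)\}<(1-\chi)/\beta$. Choose a non-integer rational $r$ strictly between these two numbers. Take $|U|=\lfloor n^{\chi+\beta r+\delta}\rfloor$ with $\delta>0$ small, so that $|U|=o(n)$ and $|U|\lambda^r/K\asymp n^\delta$. The test accepts if $G$ contains a copy of $H$ rooted at $1,2$ whose other nodes lie in $U$.

Under $\P_=$, the number of such copies in $\Lambda$ has mean of order $n^{\delta v}$. Copies that share only the roots are independent. Copies that share $u\ge1$ other nodes share at most $ru$ edges, by (i) applied with the remaining $v-u$ nodes as singletons. Such pairs contribute $O(n^{\delta(2v-u)})$ to the variance. By Chebyshev's inequality, the test rejects with probability $O(n^{-\delta})$.

Under $\P_{\ne}$, consider copies that use $k$ labels other than $z_1,z_2$ and have $e$ edges between distinct labels. Since $q\le\lambda$, their expected number is $O(n^{\delta v}K^k(q/\lambda)^e)$. We have $e\ge1$ because $H$ is connected, and $e\ge rk$ by (i), after merging the classes of the roots. The test thus accepts with probability $O(n^{\delta v-\gamma})$, where $\gamma=\min\{\alpha-\beta,\ r(\alpha-\beta)-\chi\}>0$. Take $\delta<\gamma/v$.

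\smallskip\noindent\underline{Part 2.} For $r>1$ close to $1$, both $1-\chi-\beta r$ and $1-2\chi-r(2\beta-\alpha)$ are positive. Apply (ii) to the graph on $U\cup\{1,2\}$ with $|U|=\lfloor n/\log n\rfloor$, so that $\varrho\ge n^c$. The PTF $\1\{T\ge\E_=T/2\}$ then has error $O(n^{-c})$.
\end{proof}

\section{Decomposition of the signal and preliminary results}\label{sec:blocks}

From now on, $\P=\frac12(\P_=+\P_{\ne})$. Under this law, $z_3,\dots,z_n$ are still independent, uniform, and independent of $(z_1,z_2)$. If a random variable $\mathcal I$ is independent of $(z_1,z_2)$, it has the same law under $\P_=$ and $\P_{\ne}$. Hence, for any functions $\varphi_j$,
\begin{equation}\label{eq:coupling}
\Adv(f_1,\dots,f_t)\le2\sum_{j\le t}\P\big[f_j(G)\ne\varphi_j(\mathcal I)\big].
\end{equation}

\paragraph{Blocks.} Let $L=\lceil\log_2n\rceil+1$. A \emph{block structure} is a partition of $[n]$ into blocks of size at most $L$, one of which is the \emph{root} $\{1,2\}$. A pair is \emph{internal} if it lies in a block, and \emph{external} otherwise. We view a set $F$ of external pairs as a multigraph on the blocks it touches. Its rank $\rk F$ is the number of these blocks minus the number of connected components. We call $F$ \emph{light} if $\rk F'\ge\alpha|F'|$ for all $F'\subseteq F$. Finally, $\fG$ is the group of permutations of $[n]$ that fix $1$ and $2$ and map blocks to blocks.

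\begin{proposition}\label{prop:blocks}
Let $\ell\ge L$ be an integer such that $\theta:=(L\ell)^2\lambda'/\lm\le1/8$. There is a random variable $\cD$, which determines a block structure and a set $\Lin$ of internal pairs, and there is a set $\Lambda^*$ of external pairs, which is a function of $\Lambda$, such that the following holds. Let $\Lambda^\circ$ be the set of edges of $\Lambda^*$ that avoid the root.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\cD$ and $\Lambda^\circ$ are functions of the restriction of $\Lambda$ to $\{3,\dots,n\}$.
\item[(b)] $\P[\Lambda\ne\Lin\cup\Lambda^*]\le7\theta$.
\item[(c)] If $F$ is a set of fewer than $\ell$ external pairs, then $\P[F\subseteq\Lambda^*\mid\cD]\le\1\{F\text{ light}\}\,(4\lambda')^{|F|}K^{-\rk F}$.
\item[(d)] Given $\cD$, the law of $\Lambda^*$ is $\fG$-invariant.
\end{enumerate}
\end{proposition}

By~\eqref{eq:lm}, property (c) implies
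\begin{equation}\label{eq:spread}
\P[F\subseteq\Lambda^*\mid\cD]\le(4q\lambda'/\lm)^{|F|}\qquad\text{for }|F|<\ell.
\end{equation}

\begin{proof}
\textbf{Step 1: Heavy families.} Call a family $T$ of $t\ge2$ disjoint node sets \emph{heavy} if the edges of $\Lambda$ between distinct members connect $T$ and number at least $(t-1)/\alpha$. Suppose that $T$ covers at most $L\ell$ nodes, and that each member other than the root carries a single label, these labels being independent and uniform. Connectivity restricts the labels to an event of probability at most $(2/K)^{t-1}$, where the factor $2$ accounts for the two labels of the root. Independently, at least $(t-1)/\alpha$ coins must succeed out of at most $(L\ell)^2/2$. Since $(L\ell)^2\lambda'=\theta(K/n)^\alpha$ and $\alpha\le1$, the family is heavy with probability at most
\begin{equation}\label{eq:heavy}
(2/K)^{t-1}\big((L\ell)^2\lambda'/2\big)^{(t-1)/\alpha}\le(\theta/n)^{t-1}.
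\end{equation}

\smallskip\noindent\textbf{Step 2: A canonical partition.} Call a node set \emph{strong} if each of its partitions, into $t$ parts say, cuts at least $(t-1)/\alpha$ edges of $\Lambda$. A strong set $B$ is connected and spans at least $(|B|-1)/\alpha$ edges. Call a partition $\mathcal Q$ of $\{3,\dots,n\}$ \emph{valid} if its blocks are strong and of size at most $L$, and if no family of at most $\ell$ of its blocks is heavy.

There is at most one valid partition. Indeed, a strong set of size at most $L$ lies within one block of any valid partition, since otherwise the blocks it meets form a heavy family. So two valid partitions refine each other.

For existence, assume that no set $U\subseteq\{3,\dots,n\}$ with $L<|U|\le L\ell$ is connected and spans at least $(|U|-1)/\alpha$ edges. By~\eqref{eq:heavy} for singletons, this assumption fails with probability at most $\sum_{u>L}n\theta^{u-1}\le2\theta$. Let $e(B)$ be the number of edges of $\Lambda$ in $B$. Among partitions with blocks of size at most $L$, choose one that maximises $\sum_B(\alpha e(B)-|B|+1)$, and among those, one with the fewest blocks. Its blocks are strong, since otherwise a split would increase the sum. If a family of at most $\ell$ blocks were heavy, its union $U$ would be connected and span at least $(|U|-1)/\alpha$ edges, so that $|U|\le L$. Merging the family would not decrease the sum, which is a contradiction. This partition is therefore valid.

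If no valid partition exists, let $\cD$ record this fact, take singletons as non-root blocks, and put $\Lin=\Lambda^*=\emptyset$. Otherwise, add the root to the valid partition $\mathcal Q$, let $\Lin$ be the set of edges of $\Lambda$ inside blocks of $\mathcal Q$, and put $\cD=(\mathcal Q,\Lin)$. Let $\Lambda^*$ be the set of external edges of $\Lambda$, with one exception: if some heavy family of at most $\ell$ blocks contains the root, we delete all edges at the root. Property (a) is clear.

Every $F\subseteq\Lambda^*$ with $|F|<\ell$ is light. Otherwise some connected $F'\subseteq F$ has $\rk F'<\alpha|F'|$, and its blocks form a heavy family of size at most $\ell$. Validity excludes this if $F'$ avoids the root, and the deletion excludes it otherwise.

\smallskip\noindent\textbf{Step 3: The conditional law.} Fix a value $(\mathcal Q,\Lin)$ of $\cD$. Let $\mathbb Q$ be the law $\P$ conditioned only on the edges inside the blocks of $\mathcal Q$ being $\Lin$. These blocks are connected, so the labels are constant on each of them, and all such labellings give $\Lin$ the same probability. Under $\mathbb Q$, the block labels are therefore independent and uniform, while $(z_1,z_2)$ and the external coins keep their law and their independence. By uniqueness of the valid partition, $\P[\,\cdot\mid\cD]$ is $\mathbb Q$ conditioned on the absence of heavy families of at most $\ell$ blocks of $\mathcal Q$. This event and the law of the external edges under $\mathbb Q$ are $\fG$-invariant, which gives (d).

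For $\mathcal S\subseteq\mathcal Q$, let $Z(\mathcal S)$ be the $\mathbb Q$-probability that $\mathcal S$ contains no heavy family of at most $\ell$ blocks. We claim that $Z(\mathcal S)\ge\frac12Z(\mathcal S\setminus\{B\})$ for all $B\in\mathcal S$. By independence, induction on $|\mathcal S|$ and~\eqref{eq:heavy},
\begin{align*}
Z(\mathcal S)&\ge Z(\mathcal S\setminus\{B\})-\sum_{B\in T\subseteq\mathcal S,\ 2\le|T|\le\ell}\mathbb Q[T\text{ heavy}]\,Z(\mathcal S\setminus T)\\
&\ge Z(\mathcal S\setminus\{B\})\Big(1-\sum_{t\ge2}(2\theta)^{t-1}\Big),
\end{align*}
and the last sum is at most $4\theta\le1/2$. This proves the claim.

Let $A$ be an event determined by the labels and the external coins on the root and on a family $\mathcal U\subseteq\mathcal Q$. Then
\begin{equation}\label{eq:lll}
\P[A\mid\cD]\le\mathbb Q[A]\,\frac{Z(\mathcal Q\setminus\mathcal U)}{Z(\mathcal Q)}\le2^{|\mathcal U|}\,\mathbb Q[A].
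\end{equation}
Explore a spanning forest of $F$, starting from the root in the component that contains it. Each edge forces the label of a new block, so $\mathbb Q[F\subseteq\Lambda]\le\lambda'^{|F|}K^{-\rk F}$. As $F$ touches at most $2|F|$ blocks, (c) follows from~\eqref{eq:lll}.

Finally, by~\eqref{eq:heavy} and~\eqref{eq:lll}, the deletion occurs with probability at most $4\theta$. The pair $\{1,2\}$ lies in $\Lambda$ with probability at most $\lambda'\le\theta$. With Step 2, this gives (b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:ac0} and~\ref{thm:thr}}\label{sec:assembly}

\subsection{AND/OR circuits}

For a function $g$ and a set $x$, let $g_x^{\le D}$ be the polynomial obtained from $S\mapsto g(x\cup S)$ by dropping its monomials of degree larger than $D$.

\begin{proposition}\label{prop:restr}
There is a numerical constant $C$ such that the following holds. Let $g$ be an AND/OR circuit of depth at most $d$ and size at most $m$, with $d\ge1$ and $m\ge2$, and put $I=(C\log m)^d$. Let $x$ be $q$-random with $q\le1/2$, and let $D\ge1$. Let $S$ be independent of $x$, with $\P[F\subseteq S]\le(\eta q)^{|F|}$ for all $|F|\le2D$. If $I\eta\le1/2$, then
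\[
\P\big[g(x\cup S)\ne g_x^{\le D}(S)\big]\le2m(I\eta)^{D+1},\qquad\P\big[g_x^{\le D}(S)\ne g(x)\big]\le2I\eta.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ac0}]
Take $D=\lceil\log_2m\rceil$, $\ell=2D+1\ge L$ and $\eta=4\lambda'/\lm$. We may assume $\theta\le1/8$ and $I\eta\le1/2$, since the bound is trivial otherwise. Condition on $\cD$, and set the inputs in $\Lin$ to one. By~\eqref{eq:spread}, Proposition~\ref{prop:restr} applies with $x=X$ and $S=\Lambda^*$. As $m(I\eta)^D\le1$, we get
\[
\P\big[f_j(G)\ne f_j(X\cup\Lin)\big]\le7\theta+4I\eta.
\]
The pair $\mathcal I=(X,\cD)$ is independent of $(z_1,z_2)$, so~\eqref{eq:coupling} concludes the proof.
\end{proof}

\subsection{Threshold gates}

We isolate the two properties of the signal that are needed. For an array $a=(a_F)_{|F|=k}$, write $\|a\|_p^2=p^k\sum_Fa_F^2$.

\begin{definition}\label{def:tame}
Let $\Gamma$ be a random subset of a finite set, let $R$ be an independent $p$-random set, and let $M\ge1$. We say that $\Gamma$ is \emph{$(p,D,M)$-tame} if:
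\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(T1)] $\P[F\subseteq\Gamma]\le p^{|F|}$ for all $|F|\le D$;
\item[(T2)] for every $1\le k\le D$ and every array $a=(a_F)_{|F|=k}$, there is a polynomial $W$ of degree at most $k$, with degree-$k$ coefficients $a$, such that for all $s\ge1$,
\[
\P\big[|W(R\cup\Gamma)|>Ms^{k+1}\|a\|_p\big]\le M/s^2.
\]
\end{enumerate}
\end{definition}

The next proposition says that a tame set has almost no influence on the sign of any polynomial. It does not refer to the SBM.

\begin{proposition}\label{prop:transfer}
For every $D\ge1$ there are $c,C>0$ such that the following holds. Let $0<2p\le p_1\le1/2$. Let $\Gamma$, $R$, $X'$ be independent, where $\Gamma$ is $(p,D,M)$-tame, $R$ is $p$-random, and $X'$ is $p'$-random with $p'$ chosen so that $X'\cup R$ is $p_1$-random. For every polynomial $h$ of degree at most $D$, there is a function $\varphi$ such that
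\[
\P\Big[\1\{h(X'\cup R\cup\Gamma)\ge0\}\ne\varphi(X')\Big]\le CM(p/p_1)^c.
\]
\end{proposition}

We return to the SBM. Fix $D$, and write $A\lesssim B$ for $A\le(C\log n)^CB$ with $C$ depending only on $D$. Take $\ell=\max(L,2D+1)$ in Proposition~\ref{prop:blocks}, and set
\[
\epsilon=\lambda'/\lambda_c,\qquad p_1=\epsilon^{1/4}q,\qquad p=\epsilon^{1/2}q.
\]
Then $\theta\lesssim\epsilon$. We may assume $\epsilon\le1/256$ and $\theta\le1/8$: otherwise Part~1 of Theorem~\ref{thm:thr} is trivial, and in Part~2 both inequalities hold for large $n$. Define the \emph{environment}
\[
\cE=(\cD,\ \text{the $\fG$-orbit of }\Lambda^\circ).
\]
It reveals the signal away from the root up to a relabelling of the nodes. By Proposition~\ref{prop:blocks}(a), it is independent of $(z_1,z_2)$.

\begin{proposition}\label{prop:tame}
Outside an event of probability $\lesssim\epsilon^{1/4}$, the environment $\cE$ is such that, given $\cE$, the set $\Lambda^*$ is a $(p,D,M)$-tame subset of the external pairs, with $M\lesssim1$.
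\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Write $X=X_1\cup X'\cup R$ as a union of independent random sets, with $X',R$ as in Proposition~\ref{prop:transfer}. The set $X_1$ is $q_1$-random, where $q_1=(q-p_1)/(1-p_1)\in[q/2,q]$. Let $\mathcal I_0$ consist of $\cE$, $X_1$ and the internal pairs of $X$. From now on, $X'$ and $R$ stand for their external parts. The variable $\mathcal I=(\mathcal I_0,X')$ is independent of $(z_1,z_2)$. Given $\mathcal I_0$, the sets $X'$, $R$, $\Lambda^*$ are independent, and $\Lambda^*$ has the same law as given $\cE$. Except with probability $7\theta$, the graph $G$ is the union of a set determined by $\mathcal I_0$ and of
\[
S_1=X'\cup R\cup\Lambda^*.
\]

\noindent\underline{Part 1.} On that event, $f_j(G)=\1\{h(S_1)\ge0\}$ for a polynomial $h$ of degree at most $D$ determined by $\mathcal I_0$. Propositions~\ref{prop:tame} and~\ref{prop:transfer}, applied given $\mathcal I_0$, provide $\varphi_j$ with
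\begin{equation}\label{eq:final}
\P[f_j(G)\ne\varphi_j(\mathcal I)]\lesssim\epsilon+\epsilon^{1/4}+\epsilon^{c/4}.
\end{equation}
We conclude with~\eqref{eq:coupling}.

\smallskip\noindent\underline{Part 2.} Now $\epsilon\le2n^{-\delta}$. Choose $D=\lceil5(2b+1)/\delta\rceil$. By~\eqref{eq:spread}, for $|F|\le2D$,
\[
\P[F\subseteq S_1\mid\cD]\le(p_1+4\epsilon q)^{|F|}\le(4\epsilon^{1/4}q_1)^{|F|}.
\]
Given $\cD$ and the internal pairs of $X$, apply Proposition~\ref{prop:restr} to each of the $n^b$ circuits in $f_j$, with $x$ the external part of $X_1$ and $\eta=4\epsilon^{1/4}$. For large $n$ we have $I\eta\le n^{-\delta/5}$. So, except with probability $2n^{2b-\delta(D+1)/5}\le2/n$, all these circuits agree at $S_1$ with polynomials of degree at most $D$ determined by $\mathcal I_0$. The same holds for their weighted sum. The argument of Part~1 then gives~\eqref{eq:final} with an additional term $2/n$, and~\eqref{eq:coupling} concludes the proof.
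\end{proof}

\section{Proof of Proposition~\ref{prop:restr}}\label{sec:restr}

Write $g(x\cup S)=\sum_{F\subseteq S}c_F(x)$, where $c_F(x)=\sum_{T\subseteq F}(-1)^{|F\setminus T|}g(x\cup T)$.

\smallskip\noindent\textbf{Step 1: Few coefficients are non-zero.} We show that for all $k\ge1$,
\begin{equation}\label{eq:few}
\sum_{|F|=k}\P[c_F(x)\ne0]\le(I/q)^k.
\end{equation}
We use the following slightly weakened form of Tal's theorem~\cite{Tal}. There is a numerical constant $C_0$ such that, with $I_0=(C_0\log m)^d$, the Fourier coefficients under the uniform measure of any circuit $g'$ of depth at most $d$ and size at most $m$ satisfy $\sum_{|A|\ge t}\widehat{g'}(A)^2\le2e^{-t/I_0}$ for all $t\ge0$. Let $\partial_F$ denote the iterated difference in the $0/1$ variables of $F$. Integrating the tail bound gives
\[
\sum_{|F|=k}\E(\partial_Fg')^2=4^k\sum_A\binom{|A|}k\widehat{g'}(A)^2\le4^k\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,2e^{-t/I_0}\,dt=2(4I_0)^k.
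\]
Write $x=w\cap y$, with $w$ a $2q$-random set and $y$ an independent uniform set. Apply the last bound to $g'(y)=g(w\cap y)$. We have $\partial_Fg'(y)=\1\{F\subseteq w\}\,\partial_Fg(x)$, and $\partial_Fg(x)$ does not depend on the coordinates in $F$. Averaging over $w$ gives $(2q)^k\sum_{|F|=k}\E(\partial_Fg(x))^2\le2(4I_0)^k$. Finally, $c_F(x)$ is an integer, equal to $\partial_Fg(x)$ or to $0$. This proves~\eqref{eq:few} whenever $I\ge4I_0$.

\smallskip\noindent\textbf{Step 2: No gate has an intermediate degree.} Replace each gate by a chain of binary gates. There are at most $m$ binary gates. Each computes the AND or the OR of some inputs of an original gate, so each satisfies~\eqref{eq:few}.

Define the degree of a gate as the largest $|F|$ with $F\subseteq S$ and $c_F(x)\ne0$ for that gate, or $0$ if there is none. This is the degree of the function $T\mapsto g(x\cup T)$ on the subsets of $S$. Inputs have degree at most $1$. As $g\wedge g'=gg'$ and $g\vee g'=g+g'-gg'$, the degree of a binary gate is at most the sum of the degrees of its inputs. So, if the output has degree larger than $D$, the first gate with degree larger than $D$ has degree at most $2D$. Since $S$ and $x$ are independent, this has probability at most
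\[
m\sum_{k=D+1}^{2D}(\eta q)^k(I/q)^k\le2m(I\eta)^{D+1}.
\]
This is the first bound. Likewise, the output has a non-zero coefficient with $F\subseteq S$ and $1\le|F|\le D$ with probability at most $\sum_{k\ge1}(I\eta)^k\le2I\eta$. \qed

\section{Proof of Proposition~\ref{prop:tame}}\label{sec:tame}

Put $\lambda_1=4\epsilon^{-1/4}\lambda'=4\epsilon^{3/4}\lambda_c$. From $\lambda_c\le qK^\alpha$, $\lambda_c^2\le K^2q/n$, $n^\alpha=1/q$ and $\epsilon\le1/256$, we get
\begin{equation}\label{eq:three}
\frac{\lambda_1}{K^\alpha}\le p,\qquad\frac{n^\alpha\lambda_1^2}{K^{2\alpha}}\le p,\qquad\frac{n\lambda_1^2}{K^2}\le p.
\end{equation}
Consider a tuple of boundedly many sets with at most $2D$ external pairs in total. Its $\fG$-orbit is determined by the sizes of at most $4D$ blocks and by the positions of the pairs in these blocks and the root. The number of such orbits is therefore $\lesssim1$.

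Given $\cE$, the law of $\Lambda^*$ is still $\fG$-invariant, because we have conditioned on an invariant. So $\P[F\subseteq\Lambda^*\mid\cE]$ depends only on the orbit of $F$. Apply Markov's inequality to Proposition~\ref{prop:blocks}(c), once for each orbit. Except with probability $\lesssim\epsilon^{1/4}$,
\begin{equation}\label{eq:good}
\P[F\subseteq\Lambda^*\mid\cE]\le\1\{F\text{ light}\}\,\lambda_1^{|F|}K^{-\rk F}\qquad\text{for all }|F|\le2D.
\end{equation}
We fix such an environment, and all probabilities below are conditional on it. Property (T1) follows from~\eqref{eq:good} and the first inequality in~\eqref{eq:three}. For (T2), put $Y_e=\1\{e\in R\cup\Lambda^*\}-p$ and $Y_F=\prod_{e\in F}Y_e$.

\smallskip\noindent\textbf{Step 1: One correlation.} Let $|F|=|F'|=k\le D$. A non-root block is \emph{private} if exactly one of $F,F'$ touches it. A component of $F$ or of $F'$ is \emph{isolated} if all its blocks are private. Let $w=w(F,F')$ be the number of private blocks minus the number of isolated components. We claim that
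\begin{equation}\label{eq:corr}
0\le\E[Y_FY_{F'}]\le2^kp^kn^{-w/2}.
\end{equation}
Let $|F\triangle F'|=2j$. Given $\Lambda^*$, the $Y_e$ are independent, with mean $(1-p)\1\{e\in\Lambda^*\}$ and second moment at most $p+\1\{e\in\Lambda^*\}$. Hence
\[
0\le\E[Y_FY_{F'}]\le\sum_{A\subseteq F\cap F'}p^{k-j-|A|}\,\P[H_A\subseteq\Lambda^*],\qquad H_A=A\cup(F\triangle F').
\]
Merge all non-private blocks into one node. Every edge of $F\cup F'$ at a private block lies in $F\triangle F'$. So each private block either lies in an isolated component or is joined to the merged node within $F\triangle F'$. After merging, $F\triangle F'$ therefore has rank $w$, while the edges of $A$ are loops. It follows that $w\le2j$ and $\rk H_A\ge\rk A+w$.

Only light sets $H_A$ contribute. For those, $\rk A\ge\alpha|A|$ and $\rk H_A\ge\alpha(|A|+2j)$, so that $\rk H_A\ge\alpha|A|+\max(w,2\alpha j)$. By~\eqref{eq:good} and the first inequality in~\eqref{eq:three}, each term of the sum is at most $p^kn^{-w/2}\psi(w)$, where
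\[
\psi(w)=n^{w/2}\,(\lambda_1^2/p)^j\,K^{-\max(w,2\alpha j)}.
\]
The function $\psi$ is increasing on $[0,2\alpha j]$ and log-affine on $[2\alpha j,2j]$. The last two inequalities in~\eqref{eq:three} give $\psi(2\alpha j)\le1$ and $\psi(2j)\le1$. This proves~\eqref{eq:corr}.

\smallskip\noindent\textbf{Step 2: Arrays with zero sums.} Let $O_0$ be either $\{\emptyset\}$ or the orbit of a connected set that touches the root. Let $O_1,\dots,O_t$ be orbits of non-empty connected sets that avoid the root. Let $\mathcal T$ be the set of tuples $\mathbf F=(F_0,\dots,F_t)\in\prod_lO_l$ whose members touch disjoint sets of blocks. Write $F=\bigcup_lF_l$, and suppose that $k=|F|\le D$. Let $a$ be an array supported on $\mathcal T$ whose sum along each coordinate $l\ge1$ vanishes. We claim that
\begin{equation}\label{eq:balanced}
\E\Big(\sum_{\mathbf F}a(\mathbf F)Y_F\Big)^2\lesssim p^k\sum_{\mathbf F}a(\mathbf F)^2.
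\end{equation}
For an orbit $\omega\subseteq\mathcal T^2$, put $A(\omega)=\sum_{(\mathbf F,\mathbf F')\in\omega}a(\mathbf F)a(\mathbf F')$. Both $\E[Y_FY_{F'}]$ and $w$ are constant on $\omega$. By~\eqref{eq:corr}, it suffices to prove that
\begin{equation}\label{eq:A}
|A(\omega)|\lesssim n^{w(\omega)/2}\sum_{\mathbf F}a(\mathbf F)^2.
\end{equation}
We use induction on the number of private blocks, which is at most $4D$.

Suppose first that no component is isolated. The two tuples touch equally many non-root blocks, so each has $w/2$ private blocks. Given one tuple, there are $\lesssim n^{w/2}$ choices for the other. Then~\eqref{eq:A} follows from $2|aa'|\le a^2+a'^2$.

Otherwise, say that $F'_l$ is isolated, which forces $l\ge1$. Let $\Omega\subseteq\mathcal T^2$ be the set of pairs obtained from a pair in $\omega$ by replacing $F'_l$ with any admissible member of $O_l$. It is a union of orbits, and the zero-sum property gives $\sum_{\omega'\subseteq\Omega}A(\omega')=0$.

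The pairs of $\Omega$ in which $F'_l$ is isolated form exactly the orbit $\omega$. Indeed, two members of $O_l$ that avoid a given family of blocks are related by an element of $\fG$ that fixes these blocks pointwise. In any other orbit $\omega'\subseteq\Omega$, the component $F'_l$ meets some $i\ge1$ blocks of $F$. Compared with $\omega$, there are $2i$ fewer private blocks, and at most $1+i\le2i$ fewer isolated components. So $w(\omega')\le w(\omega)$, and the induction hypothesis applied to $A(\omega)=-\sum_{\omega'\ne\omega}A(\omega')$ gives~\eqref{eq:A}.

\smallskip\noindent\textbf{Step 3: One centred component.} Let $O$ be an orbit of connected sets of $k$ pairs that avoid the root, with $1\le k\le D$. Let $m_O=\E Y_F$ for $F\in O$. We claim that for every array $u$ on $O$,
\begin{equation}\label{eq:one}
\E\Big(\sum_{F\in O}u(F)(Y_F-m_O)\Big)^2\lesssim p^k\sum_{F\in O}u(F)^2.
\end{equation}
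Split $u$ orthogonally into a constant array and an array with zero sum. The second is covered by~\eqref{eq:balanced}. For the first, observe that
\[
\E\Big[\sum_{F\in O}Y_F\ \Big|\ \Lambda^*\Big]=(1-p)^k\,|\{F\in O:F\subseteq\Lambda^\circ\}|
\]
is determined by $\cE$. This is the reason for including the orbit of $\Lambda^\circ$ in the environment. Given $\Lambda^*$, the $Y_F$ have non-negative means, and are independent for disjoint sets $F$. Hence
\[
\var\Big(\sum_{F\in O}Y_F\Big)\le\sum_{F,F'\in O:\ F\cap F'\ne\emptyset}\E[Y_FY_{F'}]\lesssim|O|\,p^k.
\]
The last step uses~\eqref{eq:corr}: these pairs have no isolated component, so each $F$ has $\lesssim n^{w/2}$ partners with a given value of $w$. This proves~\eqref{eq:one}.

\smallskip\noindent\textbf{Step 4: General arrays.} Let $a=(a_F)_{|F|=k}$. For each $F$, list its components as $(F_0,\dots,F_t)$, where $F_0$ is the component at the root and may be empty. We separate the components by colour-coding~\cite{AYZ}. A uniform colouring of the non-root blocks with colours $0,\dots,k$ gives colour $l$ to all non-root blocks of $F_l$, for every $l$, with probability at least $(k+1)^{-2k}$. As there are at most $n^{2k}$ sets $F$, some family of $O_D(\log n)$ colourings contains a suitable one for each $F$. Group the sets $F$ according to their first suitable colouring and to the orbits $(O_0,\dots,O_t)$ of their components. There are $\lesssim1$ groups.

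Fix a group, and let $O'_l$ be the set of members of $O_l$ whose non-root blocks all have colour $l$. The part of $a$ carried by the group is an array on the full product $\prod_lO'_l\subseteq\mathcal T$, extended by zero. Define
\[
W_{\rm group}=\sum_{\mathbf F}a(\mathbf F)\,Y_{F_0}\prod_{l=1}^t(Y_{F_l}-m_{O_l}),
\]
and let $W$ be the sum over all groups. It is a polynomial in $R\cup\Lambda^*$ with degree-$k$ coefficients $a$.

Let $u_l$ be the constant array of norm one on $O'_l$. In each coordinate $l\ge1$, project onto $u_l$ and onto its orthogonal complement. This writes the array of the group as an orthogonal sum $\sum_{J\subseteq[t]}a_J\otimes\bigotimes_{l\in[t]\setminus J}u_l$, where $a_J$ has zero sums along the coordinates in $J$. The centring constants disappear in these coordinates, and
\[
W_{\rm group}=\sum_{J\subseteq[t]}\Big(\sum a_J\,Y_{F_0}\prod_{l\in J}Y_{F_l}\Big)\prod_{l\in[t]\setminus J}\Big(\sum_{F\in O'_l}u_l(F)(Y_F-m_{O_l})\Big).
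\]
So $W$ is a sum of $\lesssim1$ products of at most $k+1$ factors. By~\eqref{eq:balanced} and~\eqref{eq:one}, the $L^2$-norms of the factors in each product multiply to $\lesssim\|a\|_p$. Each factor exceeds $s$ times its $L^2$-norm with probability at most $s^{-2}$. A union bound gives (T2). \qed

\section{Proof of Proposition~\ref{prop:transfer}}\label{sec:transfer}

We need two lemmas, which are proved at the end of this appendix. The first is a weak form of the restriction lemma of~\cite{KKL}. The second is an elementary relative of the spread lemma of~\cite{ALWZ}. Constants in this appendix depend only on $D$.

\begin{lemma}\label{lem:stable}
Let $X',R$ be as in Proposition~\ref{prop:transfer}, and let $R'$ be an independent copy of $R$. For every polynomial $h$ of degree at most $D$ and every $\tau\in(0,1]$,
\[
\P\big[|h(X'\cup R)-h(X'\cup R')|>\tau|h(X'\cup R)|\big]\le C\tau^{-2}(p/p_1)^{c}.
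\]
\end{lemma}

\begin{lemma}\label{lem:split}
Let $a=(a_F)_{|F|=k}$ and $Z(w)=\sum_{F\subseteq w}a_F^2$. Let $w$ be $\pi$-random, $v>0$ and $0<\xi<2^{-k-2}$. If $\P[Z(w)\ge v]\le\xi^2$, there is a family $\mathcal B$ of non-empty sets of size at most $k$ such that
\[
\sum_{B\in\mathcal B}\pi^{|B|}\le2^{k+1}\xi,\qquad\pi^k\sum_{F\text{ containing no }B\in\mathcal B}a_F^2\le2v.
\]
\end{lemma}

\noindent\textbf{Step 1: Choice of a scale.} Adding a small positive constant to $h$ does not change $\1\{h\ge0\}$, so we may assume that $h$ never vanishes. With $c$ from Lemma~\ref{lem:stable}, put
\[
\tau_D=\tau=(p/p_1)^{\min(1,c/5)},\qquad\tau_{k-1}=\tau_k^{1/(8D)}\quad(1\le k\le D).
\]
Note that $p\le\tau$. We may assume that $M\tau_0$ is smaller than any given constant, since the proposition is trivial otherwise.

Let $S=R\cup\Gamma$ and $S'=R'\cup\Gamma$. By Lemma~\ref{lem:stable} applied given $\Gamma$, the event $|h(X'\cup S)-h(X'\cup S')|>\tau|h(X'\cup S)|$ has probability at most $C\tau^3\le\tau^2$. So, for $X'$ outside a set of probability $\tau$, it has conditional probability at most $\tau$. Fix such an $X'$, and rename $h(X'\cup\cdot)$ as $h$. Then
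\begin{equation}\label{eq:stab}
\P\big[|h(S)-h(S')|>\tau|h(S)|\big]\le\tau.
\end{equation}
Let $\sigma>0$ be a $\tau_0$-quantile of $|h(S)|$, so that
\begin{equation}\label{eq:quantile}
\P[|h(S)|<\sigma]\le\tau_0\le\P[|h(S)|\le\sigma].
\end{equation}
We shall construct, for $k=D,\dots,0$, a polynomial $h_k$ of degree at most $k$ such that
\begin{equation}\label{eq:ind}
\P\big[|h(S)-h_k(S)|>\tau_k\sigma\big]\le\tau_k.
\end{equation}
This is enough. Indeed, $h_0$ is a constant, and with probability at least $1-2\tau_0$ we have $|h(S)-h_0|<\sigma\le|h(S)|$. So $\varphi(X')=\1\{h_0\ge0\}$ errs with total probability at most $\tau+2\tau_0\le3\tau_0$, which is a constant times a power of $p/p_1$.

We start from $h_D=h$. Suppose that $h_k$ has been constructed for some $k\ge1$, and let $a$ be its array of degree-$k$ coefficients.

\smallskip\noindent\textbf{Step 2: The top coefficients are small in probability.} Since $S'$ has the law of $S$, the bounds~\eqref{eq:stab} and~\eqref{eq:ind} give
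\begin{equation}\label{eq:joint}
\P\big[|h(S)|\le\sigma\ \text{ and }\ |h_k(S')-h(S)|>2\tau_k\sigma\big]\le2\tau_k.
\end{equation}
Generate $R'$ as a uniform subset of a $2p$-random set $w$. Define $Z$ as in Lemma~\ref{lem:split}, and put $v=2\cdot4^{k+2}\tau_k^2\sigma^2$.

Given $(R,\Gamma,w)$, the difference $h_k(S')-h(S)$ is a polynomial of degree at most $k$ in uniform bits indexed by $w\setminus\Gamma$. Its degree-$k$ Fourier coefficients are $\pm2^{-k}a_F$, so its second moment is at least $4^{-k}Z(w\setminus\Gamma)$. If $Z(w\setminus\Gamma)\ge v/2$, then by~\eqref{eq:PZ} it exceeds $2\tau_k\sigma$ in absolute value with probability at least $9^{-k}/2$.

Now fix $w$ with $Z(w)\ge v$. By (T1), $\E[Z(w)-Z(w\setminus\Gamma)]\le kpZ(w)$. So $Z(w\setminus\Gamma)\ge v/2$ except with probability $2kp\le\tau_0/2$. As $w$ is independent of $(R,\Gamma)$, it follows from~\eqref{eq:quantile} that the events $Z(w\setminus\Gamma)\ge v/2$ and $|h(S)|\le\sigma$ hold together with probability at least $\tau_0/2$. Comparing with~\eqref{eq:joint}, and using $\tau_0\ge\tau_k^{1/8}$, we get
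\[
\P[Z(w)\ge v]\le8\cdot9^k\,\tau_k/\tau_0\le\tau_k^{1/2}.
\]

\noindent\textbf{Step 3: Removing the top coefficients.} Apply Lemma~\ref{lem:split} with $\pi=2p$ and $\xi=\tau_k^{1/4}$. Write $a=a'+a''$, where $a''$ is the restriction of $a$ to the sets that contain a member of $\mathcal B$. Then $\|a'\|_p\le\sqrt{2v}=2^{k+3}\tau_k\sigma$. Let $W$ be the polynomial that (T2) provides for $a'$, and define
\[
h_{k-1}(S)=h_k(S)-W(S)-\sum_Fa''_F\,\1\{F\subseteq S\}.
\]
This polynomial has degree at most $k-1$.

By (T1), $\P[B\subseteq S]\le(2p)^{|B|}$ for $B\in\mathcal B$. So the last sum vanishes except with probability $2^{k+1}\tau_k^{1/4}$. By (T2) with $s=\tau_k^{-1/(4D)}$, we have $|W(S)|\le2^{k+3}M\tau_k^{1/2}\sigma$ except with probability $M\tau_k^{1/(2D)}$. All these powers of $\tau_k$ are at most $\tau_{k-1}^2$. Together with~\eqref{eq:ind}, this gives
\[
\P\big[|h(S)-h_{k-1}(S)|>CM\tau_{k-1}^2\sigma\big]\le CM\tau_{k-1}^2.
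\]
Since $CM\tau_{k-1}\le CM\tau_0\le1$, we obtain~\eqref{eq:ind} for $k-1$. This proves Proposition~\ref{prop:transfer}. \qed

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For a polynomial $g$ of degree at most $D$ in uniform bits, let $\kappa(g)=\var(g)/\E g^2$, with $\kappa(0)=0$. A \emph{$\rho$-restriction} $g_\rho$ leaves each bit free with probability $\rho$, and fixes the other bits uniformly at random. Put $\kappa_0=9^{-D}/100$, $\rho=\kappa_0^2/(16D)$ and $\Phi=\min(\kappa,\kappa_0)$. We first show that
\begin{equation}\label{eq:potential}
\E\,\Phi(g_\rho)\le(1-\kappa_0)\,\Phi(g).
\end{equation}
We may assume $\E g^2=1$. Write $\kappa=\kappa(g)$, and let $\mu$ and $V$ be the mean and the variance of $g_\rho$. The Fourier expansion gives $\E V\le D\rho\kappa$. When $|\mu|\ge1/4$, we have $\kappa(g_\rho)\le16V$. Hence
\[
\E\,\Phi(g_\rho)\le\kappa_0\,\P[|\mu|<1/4]+\kappa_0^2\,\kappa.
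\]
If $\kappa\le\kappa_0$, then $|\E g|\ge3/4$. Jensen's and Bonami's inequalities give $\E(\mu-\E g)^4\le9^D\kappa^2$. So $\P[|\mu|<1/4]\le16\cdot9^D\kappa^2\le\kappa$, and~\eqref{eq:potential} holds. If $\kappa>\kappa_0$, we use $\E\mu^2=1-\E V\ge1/2$ and $\E\mu^4\le9^D$. The Paley--Zygmund inequality gives $\P[|\mu|\ge1/4]\ge(7/16)^2\,9^{-D}\ge2\kappa_0$, and~\eqref{eq:potential} holds again.

For $\eta\in(0,1]$, let $t=\lfloor\log\eta/\log\rho\rfloor$. An $\eta$-restriction is an $(\eta/\rho^t)$-restriction followed by $t$ successive $\rho$-restrictions. Since $\kappa\le\Phi/\kappa_0\le1$, iterating~\eqref{eq:potential} gives $\E\,\kappa(g_\eta)\le(1-\kappa_0)^t\le2\eta^c$.

Next, let $y,y'$ be independent uniform inputs of a polynomial $g\ne0$ with $\kappa(g)\le1/2$, so that $\var(g)\le2\kappa(g)(\E g)^2$. By Chebyshev's inequality, $|g(y)|\ge|\E g|/2$ except with probability $8\kappa(g)$, and $|g(y)-g(y')|\le\tau|\E g|/2$ except with probability $16\kappa(g)/\tau^2$. Hence
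\[
\P\big[|g(y)-g(y')|>\tau|g(y)|\big]\le24\,\kappa(g)/\tau^2.
\]
This bound is trivial when $g=0$ or $\kappa(g)>1/2$.

It remains to put the lemma in this form. Take a $2p_1$-random set $w$, and let $g$ be the restriction of $h$ to the subsets of $w$. Apply an $\eta$-restriction with $\eta=2(1-p_1)p/p_1\le1$, and complete it twice independently. Each element lies in each of the two resulting sets with probability $p_1$. It lies in the first but not in the second with probability $2p_1\eta/4=(1-p_1)p$, and distinct elements behave independently. This is the law of $(X'\cup R,X'\cup R')$, so the last two bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Choose weights $(u_F)_{|F|=k}$ that maximise $\mu=\pi^k\sum_Fu_F$ subject to
\[
0\le u_F\le a_F^2,\qquad\sum_{F\supseteq B}u_F\,\pi^{k-|B|}\le v/\xi\quad\text{for all }1\le|B|\le k.
\]
Let $\mathcal B$ be the family of sets $B$ whose constraint is tight. The variable $Z'=\sum_{F\subseteq w}u_F$ is at most $Z(w)$ and has mean $\mu$. Sorting the pairs $(F,F')$ by their intersection gives $\E Z'^2\le\mu^2+2^k\mu v/\xi$. If $\mu\ge2v$, the Paley--Zygmund inequality yields
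\[
\P[Z(w)\ge v]\ge\frac{\mu^2}{4\,\E Z'^2}\ge\frac1{4(1+2^{k-1}/\xi)}\ge2^{-k-2}\xi>\xi^2,
\]
which is a contradiction. So $\mu<2v$.

By maximality, $u_F=a_F^2$ whenever $F$ contains no member of $\mathcal B$. This gives the second bound. For the first,
\[
\frac v\xi\sum_{B\in\mathcal B}\pi^{|B|}=\sum_{B\in\mathcal B}\sum_{F\supseteq B}u_F\,\pi^k\le2^k\mu\le2^{k+1}v.\qedhere
\]
\end{proof}

\end{document}
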